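# Exact Pareto Fronts for Multi-Agent Path Finding with Cheap Waiting: Polynomial Memory, and Pseudo-Polynomial Time for Fixed Numbers of Agents and Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Objective Conflict-Based Search (MO-CBS) computes the Pareto-optimal front of any feasible multi-agent path finding instance in finite time, but it can take exponential time with only two agents. Searching the joint graph avoids this when the number of agents is fixed, at the price of memory exponential in that number. This article develops Multi-Objective Segment-Based Search (MO-SBS) for the same model, in which all $N$ agents share the edge costs. We prove that every Pareto-optimal cost vector is attained by joining at most $4\cdot N!$ segments. Each segment is an elementary step or a plan computed without regard to the identities of the agents. For arbitrary positive costs, MO-SBS therefore returns the entire front, or reports infeasibility, after a number of low-level calls that is independent of the costs and of the number of objectives. Suppose in addition that the costs are integers and that waiting at both ends of an edge costs no more than crossing it in both directions. Then a deterministic variant uses working memory polynomial in the input length, and its runtime is pseudo-polynomial for any fixed numbers of agents and objectives. Under the Slice-wise Polynomial Space Conjecture, these two bounds cannot hold together if costs may depend on the agent.

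**Note to Practitioners.** Exact multi-objective planners for robot teams can run out of memory. This article shows that this is avoidable in principle when the robots share integer costs and waiting is not too expensive. One example is a site where every action is charged its duration and the integer risk score of the cell in which it ends. The results are worst-case guarantees. The runtime bound grows quickly with the number of robots, and we make no claim about speed on benchmarks.

## I. Introduction

Multi-Objective Multi-Agent Path Finding (MOMAPF) asks for conflict-free paths for $N$ agents on a graph with $n$ vertices, where each action has $M$ costs. The desired output is the Pareto-optimal front, with one solution for each of its cost vectors. Ren, Rathinam and Choset [1] introduced MO-CBS and proved that it finds the entire front, in finite time, whenever the instance is feasible.

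That theorem bounds neither time nor memory. The known ways to obtain such bounds give up one resource for the other.

- MO-CBS with one objective is Conflict-Based Search (CBS) [2]. For two agents in a corridor, CBS can generate a number of nodes exponential in the length of the corridor [3].
- Multi-objective search in the joint graph takes pseudo-polynomial time for integer costs and fixed $N,M$. However, it may store on the order of $n^N$ states.
- Savitch's midpoint recursion [4] avoids storing these states. For solutions of duration $T$, its runtime contains a factor $n^{\Theta(N\log T)}$. Since $T$ can be of order $n$, this is not polynomial even for fixed $N$.

This article obtains both bounds together. Let the shared edge costs have components in $\{1,\dots,C\}$, and let waiting be cheap in the sense of Assumption 1 below. Our main result, Theorem 3, is a deterministic planner that outputs the entire front with its solutions, or reports infeasibility, using

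$$
n^{O(N^2\log N)}\,(N!\,nC)^{O(M)}\ \text{ time}
\qquad\text{and}\qquad
O\!\left(MNn^2\log^2(nC)\right)\ \text{ bits of working memory}.
$$

Neither $N$ nor $M$ appears in an exponent of the memory bound, and no time horizon has to be supplied. To our knowledge, no earlier MOMAPF planner combines polynomial memory with pseudo-polynomial time for all fixed $N$ and $M$. The improvement lies in this combination, since joint-graph search has the better time bound when memory is unlimited.

The proof has two parts. The first holds for arbitrary positive shared costs. A set of occupied vertices can be assigned to the agents in at most $N!$ ways, and we deduce that the identities of the agents need attention at only $O(N!)$ moments of a solution. The second part plans between these moments, where the agents are anonymous. Under Assumption 1, we encode all anonymous reachability information, including exact costs, in the minors of matrices of order at most $n$.

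Sec. II discusses related work, and Sec. III states the problem. Sec. IV recalls MO-CBS. Sec. V presents MO-SBS, and Sec. VI presents its memory-bounded variant. Sec. VII contains the proofs and two lower bounds. Sec. VIII concludes.

## II. Related Work

### A. Multi-Objective Path Planning

Exact planners such as NAMOA* [5] keep a set of non-dominated labels at each vertex. Even for one agent and two objectives, the front can be exponentially large in the number of vertices [6]. A runtime polynomial in $n$ and $\log C$ is therefore impossible.

We represent sets of costs by exponents of polynomials, as in algebraic algorithms for exact matching [7]. Saving memory by evaluating such polynomials instead of storing them is a technique of Lokshtanov and Nederlof [8].

### B. Multi-Agent Path Finding

The closest earlier work is MO-CBS [1], together with its refinements by cost splitting [9], binary branching [10] and approximation [11]. These refinements remove much duplicated effort, but they do not provide bounds of the kind proved here. MOM* [12] couples agents when they conflict and may have to search the full joint graph. For one objective, Gordon, Filmus and Salzman [13] give upper bounds on the CBS tree that are exponential in $NT$. Yehoshua, Felner and Stern [14] make CBS terminate on infeasible instances by merging agents. Termination alone is thus not a new feature of our method.

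Yu and LaValle [15] solve anonymous path finding by network flow, and Ma and Koenig [16] use flows within CBS. Working modulo permutations of identical components is standard in model checking [17]. Our Lemma 1 is similar in spirit to the restoration lemma of Afek et al. [18], which builds a replacement path from a few shortest paths and single edges.

Our high-level recursion is that of Savitch [4]. The low level uses the relation between determinants and disjoint paths [19], [20]. Its parameters are fixed one doubling step at a time, an idea found in Nisan's simulation of randomized logarithmic space [21]; see also [22]. The contributions of this article are the decomposition of the Pareto-optimal front and the use of these tools to exploit it in polynomial memory.

## III. Problem Formulation

Let $G=(V,E)$ be a directed graph with $n$ vertices. An undirected edge is treated as two opposite edges. Every vertex has a self-loop, which represents waiting. As in [1], each edge has a vector $\mathrm{cost}(e)\in(0,\infty)^M$ that is the same for all agents.

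The agents form the set $I=\{1,\dots,N\}$, where $2\le N\le n$. Agent $i$ has a start $v_o^i$ and a destination $v_f^i$, and the starts are distinct. All agents begin at time zero and traverse one edge per time unit. After its path ends, an agent stays at its destination at no further cost.

Two agents *conflict* if they occupy one vertex at the same time, or traverse opposite edges in the same time step. A *solution* is a conflict-free tuple of start-to-destination paths. Its cost is the sum of the costs of all edge traversals.

**Definition 1 (Dominance).** We write $a\le b$ for componentwise inequality. The vector $a$ *dominates* $b$ if $a\le b$ and $a\ne b$.

The *Pareto-optimal front* $\mathcal C^*$ consists of the solution costs that no solution cost dominates. The task is to output $\mathcal C^*$ and one solution for each of its vectors.

Real costs are assumed to be added and compared exactly. Working memory excludes the write-only output. Theorems 1 and 2 need no further hypothesis, while Theorem 3 uses the following one.

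**Assumption 1 (Integer costs and cheap waiting).** All edge costs lie in $\{1,\dots,C\}^M$. Whenever $(u,v)$ and $(v,u)$ are both edges,

$$
\mathrm{cost}(u,u)+\mathrm{cost}(v,v)\le \mathrm{cost}(u,v)+\mathrm{cost}(v,u). \tag{1}
$$

Condition (1) holds if waiting is a cheapest action at every vertex in every objective. It also holds if the cost of an action depends only on the vertex where it ends, as in the construction site model of [1].

## IV. A Brief Review of Multi-Objective Conflict-Based Search

MO-CBS first computes a Pareto-optimal set of paths for each agent alone, and creates a root node for every combination of these paths. When a node contains a conflict, the search branches by forbidding the conflicting action for one agent or the other. It then replans that agent and creates a child for each resulting Pareto-optimal path. A node is discarded once a solution of no larger cost is known.

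A constraint concerns a single time step. The depth of the search can therefore grow with the length of the paths, even when there are only two agents.

## V. Multi-Objective Segment-Based Search

### A. States and Anonymous Plans

For $A\subseteq I$, let $G_A$ be $G$ with the destinations of the agents outside $A$ deleted. A *state* is a pair $(A,x)$, where $A$ is the set of agents whose paths have not ended and $x$ maps $A$ injectively into $V(G_A)$. We call $x$ a *labeling* of the set $X=x(A)$. There are at most

$$S=(n+1)^N$$

states. The initial state is $s_o=(I,v_o)$, and the final state $s_f$ is the one with $A=\emptyset$.

Let $X,Y\subseteq V(G_A)$ have size $|A|\ge1$. A *move* from $X$ to $Y$ is a set of $|A|$ edges of $G_A$ whose tails form $X$, whose heads form $Y$, and no two of which are opposite. Its cost is the sum of its edge costs. It acts on a labeling of $X$ by sending each agent along the edge that leaves its vertex.

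A *stop* removes from $A$ an agent located at its destination. It takes no time and costs zero. Every solution gives a sequence of moves and stops from $s_o$ to $s_f$ of the same cost, and conversely. (If agents instead disappear when their paths end, put $G_A=G$. Nothing else changes.)

A *plan* from $X$ to $Y$ is a possibly empty sequence of consecutive moves in $G_A$. Its *length* is the number of moves. A plan does not mention the agents. It maps the labelings of $X$ bijectively to the labelings of $Y$, and it has the same cost for all of them.

### B. Segments

**Definition 2 (Low-level planner).** Given only $(A,X,Y)$ with $A\neq\emptyset$, a low-level planner returns a finite list of plans from $X$ to $Y$ in $G_A$. For every such plan of cost $c$, the list must contain a plan of cost at most $c$.

Ties may be broken arbitrarily. In particular, we have no control over which agent a listed plan sends to which vertex.

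**Definition 3 (Segment).** A *segment* from $s$ to $s'$ is a single move, a single stop or a listed plan that takes $s$ to $s'$. If $s=s'$, we also allow an *idle* segment, which takes no time and costs zero.

### C. Finding the Solutions

Put $D=\lceil\log_2(4\cdot N!)\rceil$. Given a finite set of segment sequences, $\mathrm{ND}$ keeps one sequence for each non-dominated cost vector. MO-SBS returns $\mathrm{Search}(s_o,s_f,D)$, and reports infeasibility if this set is empty.

**Algorithm 1.** $\mathrm{Search}(s,s',d)$

1. If $d=0$, return $\mathrm{ND}$ of the set of segments from $s$ to $s'$.
2. Set $R\leftarrow\emptyset$.
3. For each state $w$:
   - $R_1\leftarrow\mathrm{Search}(s,w,d-1)$;
   - $R_2\leftarrow\mathrm{Search}(w,s',d-1)$;
   - $R\leftarrow\mathrm{ND}\big(R\cup\{\rho_1\rho_2:\rho_1\in R_1,\ \rho_2\in R_2\}\big)$.
4. Return $R$.

### D. Relationship to MO-CBS

The low level of MO-CBS knows the identity of an agent and leaves conflicts to the high level. The low level of MO-SBS avoids all conflicts and leaves identities to the high level. As a result, the depth $D$ depends on $N$ alone.

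## VI. A Memory-Bounded Variant of MO-SBS

This section uses Assumption 1. Define

$$
L=NnC,\qquad U=2^DNLC,\qquad K=(U+1)^M,\qquad \lambda=\log_2(SK).
$$

Then $K=(N!\,nC)^{O(M)}$ and $\lambda=O(MN\log(nC))$. Encode a vector $c$ in the box $\mathcal B=\{0,\dots,U\}^M$ by

$$\langle c\rangle=\sum_{m=1}^M c(m)(U+1)^{m-1}.$$

This is a bijection onto $\{0,\dots,K-1\}$. It is additive as long as sums stay in $\mathcal B$.

Let $q>K$ be prime and let $f\in\mathbb F_q[z]$ have degree less than $K$. For $0\le j<K$, the coefficient of $z^j$ is

$$
[z^j]f=-\sum_{\zeta\in\mathbb F_q\setminus\{0\}}\zeta^{-j}f(\zeta). \tag{2}
$$

Indeed, $\sum_{\zeta\ne0}\zeta^r$ equals $-1$ for $r=0$ and vanishes for $0<|r|<q-1$. Formula (2) lets us read a coefficient without storing $f$.

### A. A Determinant-Based Low-Level Planner

Define *relaxed* moves and plans as in Sec. V-A, except that opposite edges are allowed. For $0\le t\le L$ and $c\in\mathcal B$, let $\mathrm{Reach}_A(X,Y,t,c)$ state that $G_A$ has a relaxed plan from $X$ to $Y$ of length exactly $t$ and cost exactly $c$. The predicate is false for $c\notin\mathcal B$. Lemma 5 shows how to evaluate it with determinants.

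Given $(A,X,Y)$, call $c$ *attainable* if $\mathrm{Reach}_A(X,Y,t,c)$ holds for some $t\le L$. The planner lists one plan for each attainable $c$ that no attainable vector dominates. It takes the least suitable $t$ and repeats the following steps until $t=0$.

1. Find the first relaxed move $\mu$, from $X$ to some $X'$, such that $\mathrm{Reach}_A(X',Y,t-1,c-\mathrm{cost}(\mu))$ holds.
2. Output $\mu$ with every opposite pair $(u,v),(v,u)$ replaced by $(u,u),(v,v)$.
3. Replace $(X,t,c)$ by $(X',t-1,c-\mathrm{cost}(\mu))$.

The plan is produced one move at a time and is recomputed whenever it is needed.

### B. A High-Level Search without Stored Fronts

Let $F_0(s,s';z)$ be the sum of $z^{\langle c\rangle}$ over the distinct costs $c$ of segments from $s$ to $s'$. For $1\le d\le D$, define the integer polynomial

$$
F_d(s,s';z)=\sum_w F_{d-1}(s,w;z)\,F_{d-1}(w,s';z). \tag{3}
$$

The procedure $\mathrm{Test}(s,s',d,c)$ computes $[z^{\langle c\rangle}]F_d(s,s';z)$ modulo each of the first $\lceil2^D\lambda\rceil$ primes above $K$. It uses (2) and evaluates (3) depth first. It returns true if some residue is nonzero.

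The variant MO-SBS-m scans $\mathcal B$. It outputs $c$ if $\mathrm{Test}(s_o,s_f,D,c)$ is true and the same test is false for every vector of $\mathcal B$ that dominates $c$. If no vector is output, it reports infeasibility.

A solution for an output vector $c$ is printed recursively, beginning with $(s_o,s_f,D,c)$. Given $(s,s',d,c)$ with $d>0$, find $w$ and $c'\le c$ for which $\mathrm{Test}(s,w,d-1,c')$ and $\mathrm{Test}(w,s',d-1,c-c')$ are both true. Print these two halves in order. For $d=0$, print a segment of cost $c$ from $s$ to $s'$.

## VII. Analysis

### A. Pareto-optimality

In this subsection and the next, the shared costs are arbitrary positive vectors, and the low-level planner is any planner satisfying Definition 2.

**Lemma 1.** Let $|A|=k\ge1$. If a sequence of moves of cost $g$ leads from $(A,x_0)$ to $(A,y)$, then so does a sequence of at most $2\cdot k!-1$ segments of cost at most $g$.

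*Proof.* For a $k$-set $Y$ and $b\in\mathbb R^M$, let $H(Y,b)$ be the set of labelings of $Y$ that can be reached from $x_0$ by a possibly empty sequence of moves of cost at most $b$. A plan acts bijectively on labelings and has the same cost for all of them. Hence:

$(*)$ A plan from $X$ to $Y$ of cost at most $b-a$ maps $H(X,a)$ injectively into $H(Y,b)$.

We prove the following claim for all $(Y,b)$ by induction on $h=|H(Y,b)|$: every $y\in H(Y,b)$ can be reached from $x_0$ by at most $2h-1$ segments of total cost at most $b$. Since $h\le k!$, the claim implies the lemma. It is vacuous for $h=0$, so let $h\ge1$.

Call a pair $(X,a)$ *tight* if $|H(X,a)|=h$ and some plan from $X$ to $Y$ costs at most $b-a$. The empty plan shows that $(Y,b)$ is tight. Every tight pair has $a\ge0$, because $H(X,a)$ is nonempty. Let $\theta$ be the infimum of the first component $a(1)$ over tight pairs, and let $\gamma>0$ be the least first component of an edge cost. Choose a tight pair $(X,a)$ with $a(1)<\theta+\gamma$.

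By Definition 2, some listed plan $\varphi$ from $X$ to $Y$ costs at most $b-a$. By $(*)$, it maps $H(X,a)$ injectively into $H(Y,b)$. These sets have the same size, so the map is onto. Thus $y=\varphi(x)$ for some $x\in H(X,a)$.

If $x=x_0$, the single segment $\varphi$ suffices, since $b-a\le b$.

Otherwise, take a sequence of moves from $x_0$ to $x$ of cost at most $a$. Let its last move $\mu$ start at a labeling $x'$ of a set $X'$, and put $a'=a-\mathrm{cost}(\mu)$. Then $x'\in H(X',a')$. The plan consisting of $\mu$ followed by $\varphi$ costs at most $b-a'$, so $(*)$ gives $|H(X',a')|\le h$. Since $a'(1)\le a(1)-\gamma<\theta$, the pair $(X',a')$ is not tight. Therefore $|H(X',a')|\le h-1$.

By induction, $x'$ is reached by at most $2h-3$ segments of cost at most $a'$. Appending $\mu$ and $\varphi$ proves the claim. ∎

**Corollary 1.** For every solution of cost $g$, some sequence of at most $4\cdot N!$ segments leads from $s_o$ to $s_f$ with cost at most $g$.

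*Proof.* Write the solution as a sequence of moves and $N$ stops. Each stop is preceded by a possibly empty run of moves, and these runs have $N,N-1,\dots,1$ active agents. Apply Lemma 1 to each run. The number of segments is at most

$$N+\sum_{k=1}^N(2\cdot k!-1)=2\sum_{k=1}^Nk!\le4\cdot N!.\qquad ∎$$

**Lemma 2.** $\mathrm{Search}(s,s',d)$ returns one sequence for each non-dominated cost among the sequences of exactly $2^d$ segments from $s$ to $s'$.

*Proof.* This is immediate for $d=0$. For $d>0$, every concatenation formed by the algorithm is a sequence of the required kind. Conversely, split any such sequence at its middle state $w$. By induction, each half can be replaced by a returned sequence of no larger cost. The algorithm considers the concatenation of these replacements. ∎

**Theorem 1 (Pareto-optimality).** For arbitrary positive edge costs shared by all agents, MO-SBS returns exactly one solution for each vector of $\mathcal C^*$, and no other solution.

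*Proof.* Let $\mathcal G$ be the set of all solution costs. Let $\mathcal G'$ be the set of costs of sequences of $2^D$ segments from $s_o$ to $s_f$. Segments consist of moves and stops, so $\mathcal G'\subseteq\mathcal G$. By Corollary 1 and padding with idle segments, every vector of $\mathcal G$ is at least some vector of $\mathcal G'$. The two sets therefore have the same non-dominated vectors. Lemma 2 completes the proof. ∎

**Remark.** The bound of Lemma 1 cannot be replaced by a polynomial in $k$. Take $M=1$ and fully occupied disjoint directed cycles whose lengths are the first few odd primes. Let these primes have sum $k$ and product $Q$. Give cycle edges cost $1$ and self-loops cost $kQ$, and let the planner list only the empty plan. Rotating every cycle back by one position is possible at cost $k(Q-1)$. This budget excludes waiting, so it requires $Q-1$ single moves. The product $Q$ is superpolynomial in $k$.

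### B. Completeness

A terminating low-level planner always exists. Deleting the part of a plan between two occurrences of the same set lowers its cost. It therefore suffices to list the finitely many plans that repeat no set.

**Theorem 2 (Completeness).** For arbitrary positive edge costs shared by all agents, MO-SBS terminates after at most $(2S)^D=n^{O(N^2\log N)}$ low-level calls. It reports infeasibility exactly when there is no solution.

*Proof.* A call with $d>0$ makes at most $2S$ recursive calls. A call with $d=0$ invokes the low-level planner at most once. By Corollary 1 and Lemma 2, the result is nonempty exactly when a solution exists. ∎

### C. Runtime and Memory

We now use Assumption 1. Call a deterministic computation *light* if it takes $(SK)^{O(1)}$ time and $O(n^2\lambda\log(nC))$ bits of memory, with absolute constants.

The numbers $n$, $L$ and $2^D$ are at most $SK$. A state, a set of at most $N$ vertices or edges, and a vector of $\mathcal B$ each take $O(\lambda)$ bits. Consequently, a constant number of nested loops over such objects, placed around light computations, is again light.

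**Lemma 3.** Every plan from $X$ to $Y$ in $G_A$ of length greater than $L$ is dominated by such a plan of length at most $L$.

*Proof.* Let $k=|A|$. The given plan defines $k$ walks from $X$ to $Y$. Shorten them to simple paths, and let $\Phi$ be the multiset of their edges. Delete directed cycles from $\Phi$ until it is acyclic. Then $|\Phi|\le kn$, and every vertex satisfies

$$\mathrm{outdeg}_\Phi(v)-\mathrm{indeg}_\Phi(v)=\mathbf 1_X(v)-\mathbf 1_Y(v).$$

If $\Phi\ne\emptyset$, take a maximal directed path in $\Phi$ with at least one edge. By the displayed identity, its first vertex is in $X$ and its last vertex is not. It thus contains an edge $(u,v)$ with $u\in X$ and $v\notin X$. Make the move that uses $(u,v)$ and waits at every other vertex of $X$. Remove one copy of $(u,v)$ from $\Phi$ and update $X$. The identity is preserved, so $X=Y$ once $\Phi$ is empty.

The resulting plan has length at most $kn\le L$. It costs at most $k^2nC\le kL$ in each objective. The given plan costs more than $kL$ in each objective. ∎

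Fix a prime $p$ with $S^2K^2<p\le2S^2K^2$. It exists by Bertrand's postulate, and finding it by trial division is light.

**Lemma 4.** Consider at most $S^2K$ polynomials over $\mathbb F_p$ in at most $n^2$ unknowns, each of degree less than $K$ in every unknown. Suppose that the polynomials and their terms are indexed by $O(\lambda)$-bit strings, and that computing a term from its indices is light. Then a light computation finds values of the unknowns at which none of the nonzero polynomials vanishes.

*Proof.* Fix the unknowns one at a time. A nonzero polynomial becomes identically zero for fewer than $K$ values of the next unknown. Since $p>S^2K\cdot K$, some value keeps all the nonzero polynomials nonzero. We find it by trying all values and testing all polynomials.

After a partial substitution, a polynomial is nonzero exactly when, for some term, the coefficients of all terms with the same remaining monomial have a nonzero sum. Two nested loops over the terms decide this. The chosen values occupy $O(n^2\lambda)$ bits. ∎

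**Lemma 5.** Evaluating $\mathrm{Reach}_A(X,Y,t,c)$ is light.

*Proof.* For $t=0$, the predicate says that $X=Y$ and $c=0$. Let $1\le t\le L$ and $k=|A|$, and order the vertices of $G_A$.

Consider a matrix $P$ over $\mathbb F_p[z]$ whose rows and columns are these vertices. Call it *$t$-faithful* if, for all $k$-sets $X,Y$, the exponents with nonzero coefficient in $\det P[X,Y]$ are exactly the codes $\langle c\rangle$ for which $\mathrm{Reach}_A(X,Y,t,c)$ holds. Such minors have degree less than $K$. Note also that every relaxed plan of length at most $L$ has its cost in $\mathcal B$. We construct a $t$-faithful matrix $P_t$.

*One move.* Let $P_1$ have entry $\alpha_{uv}z^{\langle\mathrm{cost}(u,v)\rangle}$ for each edge $(u,v)$ of $G_A$, and zero elsewhere. The $\alpha_{uv}$ are unknowns. Expanding the determinant gives

$$
[z^{\langle c\rangle}]\det P_1[X,Y]=\sum_\mu\pm\prod_{e\in\mu}\alpha_e,
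$$

where $\mu$ ranges over the relaxed moves from $X$ to $Y$ of cost $c$. Distinct moves give distinct monomials. This polynomial is therefore nonzero exactly when such a move exists. There are at most $S^2K$ triples $(X,Y,c)$, so Lemma 4 gives values $\alpha_e$ that make $P_1$ $1$-faithful.

*Composition.* Let $P_a$ be $a$-faithful and $P_b$ be $b$-faithful, with $a+b\le L$. Introduce new unknowns $\beta$ and $\delta_v$, $v\in V(G_A)$, and set

$$
P_{a+b}(z)=P_a(\beta z)\,\mathrm{diag}(\delta_v)\,P_b(z). \tag{4}
$$

Write $\eta_a(X,Y,c)=[z^{\langle c\rangle}]\det P_a[X,Y]$, and similarly for $b$ and $a+b$. The costs of a relaxed plan of length $a$ and one of length $b$ sum to a vector of $\mathcal B$. The Cauchy–Binet formula therefore shows that the $k\times k$ minors of (4) have degree less than $K$, and that

$$
\eta_{a+b}(X,Y,c)=\sum_{|Z|=k}\ \sum_{0\le c'\le c}\eta_a(X,Z,c')\,\eta_b(Z,Y,c-c')\;\beta^{\langle c'\rangle}\prod_{v\in Z}\delta_v. \tag{5}
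$$

Distinct pairs $(Z,c')$ give distinct monomials in the new unknowns. Thus (5) is a nonzero polynomial exactly when some pair has both $\eta$-factors nonzero. By faithfulness, this is equivalent to $\mathrm{Reach}_A(X,Y,a+b,c)$. There are at most $n+1\le n^2$ new unknowns, each of degree less than $K$. Lemma 4 gives values that make $P_{a+b}$ $(a+b)$-faithful, provided that computing $\eta_a$ and $\eta_b$ is light. We check this next.

*Resources.* Following the binary expansion of $t$, we obtain $P_t$ from $P_1$ by at most $2\log_2t$ compositions. Each either doubles the length or adds one. We store only the chosen field elements $\alpha_e$, $\beta$ and $\delta_v$ of the successive stages.

Once the parameters of $P_a$ are stored, we evaluate it at a point of $\mathbb F_p$ by expanding (4) depth first. This recursion has $a$ leaves and depth $O(\log L)$, and it holds $O(n^2)$ field elements per level. It is therefore light. Gaussian elimination gives the value of a minor, and (2) gives any coefficient $\eta_a(X,Y,c)$.

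These bounds have the same constants at every stage, because an evaluation only reads parameters that are already stored. The $O(\log L)$ applications of Lemma 4 run one after another and reuse their workspace. The whole construction is thus light. Finally, we test whether $\eta_t(X,Y,c)\ne0$. ∎

**Lemma 6.** The planner of Sec. VI-A satisfies Definition 2. With this planner, deciding whether a segment of cost $c$ leads from $s$ to $s'$, and printing one if so, is light.

*Proof.* In Step 1 of the planner, a suitable move exists because the current predicate is true. The procedure therefore selects a relaxed plan of the chosen length and of cost $c$.

Replacing two opposite edges by two self-loops preserves the sets of tails and heads. By (1), it does not increase the cost. The output is thus a plan from $X$ to $Y$ of cost at most $c$. Its cost is attainable, so it equals $c$ by the choice of $c$.

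By Lemma 3, the cost of any plan from $X$ to $Y$ is at least some attainable vector. It is hence at least the cost of a listed plan, as Definition 2 requires.

By Lemma 5, it is light to decide whether a plan of cost $c$ is listed and to generate its moves. We apply these moves to the labeling of $s$ as they are generated, and compare the final state with $s'$. Single moves, stops and idle segments are checked directly. ∎

**Theorem 3 (Runtime and memory).** Let the edge costs be shared by all agents and satisfy Assumption 1. Then MO-SBS-m deterministically outputs $\mathcal C^*$ with one solution for each of its vectors, or correctly reports infeasibility. It takes

$$n^{O(N^2\log N)}(N!\,nC)^{O(M)}$$

time and uses $O(MNn^2\log^2(nC))$ bits of working memory.

*Proof.* Each segment costs at most $NLC$ in every objective. A sequence of at most $2^D$ segments therefore has its cost in $\mathcal B$. By induction on (3), $F_d$ has nonnegative integer coefficients and degree less than $K$. Moreover, $[z^{\langle c\rangle}]F_d(s,s';z)$ is positive exactly when some sequence of $2^d$ segments from $s$ to $s'$ has cost $c$.

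The same induction, starting from $F_0(s,s';1)\le K$, gives

$$F_d(s,s';1)\le (SK)^{2^d}/S.$$

A positive coefficient thus has fewer than $2^D\lambda$ distinct prime divisors. It is nonzero modulo at least one of the primes used by $\mathrm{Test}$. Hence $\mathrm{Test}$ decides exactly whether the corresponding sequence exists. By Lemma 6 and the proof of Theorem 1, the output vectors form $\mathcal C^*$, and the set is empty exactly when the instance is infeasible. The printing recursion always finds a valid split, so it prints a solution of the stated cost.

The primes used by $\mathrm{Test}$ are among the first $K+\lceil2^D\lambda\rceil$ primes. They are therefore of size $(SK)^{O(1)}$ and can be generated one at a time by trial division. One evaluation of (3) makes at most $(2S)^D$ evaluations of $F_0$, each of which is light by Lemma 6. So one call of $\mathrm{Test}$ takes $(2S)^D(SK)^{O(1)}$ time.

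Finding the front takes $O(K^2)$ tests. Printing each of at most $K$ solutions takes $O(2^DSK)$ tests and $2^D$ light computations. The total time is $(2S)^D(SK)^{O(1)}$, which is the stated bound.

The printing recursion and the evaluation recursion each have $O(D)$ frames of $O(\lambda)$ bits. Apart from these and a constant number of counters, only one light computation is active at a time. Since $D=O(n^2)$, the memory is

$$O(n^2\lambda\log(nC))=O(MNn^2\log^2(nC)).\qquad ∎$$

### D. Limits to Further Improvement

We use two published hardness results.

- Chitnis [23, Theorem 1.1] proves that, under the Exponential Time Hypothesis (ETH), edge-disjoint paths for $k$ terminal pairs in an $n$-vertex directed acyclic graph cannot be decided in $f(k)n^{o(k)}$ time for any computable $f$.
- Bodlaender et al. [24] prove that Chained Multicolored Clique is XNLP-complete. Its input is a graph whose vertices are partitioned into cells $W_{\ell,j}$, with levels $1\le\ell\le r$ and colors $1\le j\le k$. It asks for one vertex per cell such that any two chosen vertices in equal or consecutive levels are adjacent. The parameter is $k$.

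The Slice-wise Polynomial Space Conjecture, due to Pilipczuk and Wrochna [25] (see also [24]), concerns XNLP-hard problems. It states that none of them can be solved on inputs of length $m$ in $m^{f(k)}$ time and $f(k)m^{O(1)}$ space simultaneously, for a computable $f$.

**Theorem 4 (Lower bounds).** The following statements hold on directed graphs with $M=1$, for every computable $f$.

(a) Under ETH, $\mathcal C^*$ cannot be computed in $f(N)n^{o(N)}$ time, even with unit costs.

(b) Suppose that each agent has its own edge costs in $\{1,2\}$, satisfying (1). Under the Slice-wise Polynomial Space Conjecture, $\mathcal C^*$ cannot be computed in $n^{f(N)}$ time and $f(N)n^{O(1)}$ memory simultaneously.

*Proof.* (a) Take the directed line graph of an instance from [23]. For each terminal pair, add a new source joined to the edges leaving its first terminal. Also add a new sink joined from the edges entering its second terminal. This gives an equivalent instance of vertex-disjoint paths in an acyclic graph.

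Place the sources in layer $0$, the sinks in a last layer $h$, and the other vertices in distinct layers in topological order. Subdivide the edges so that each joins consecutive layers. Add self-loops, give all edges cost $1$, and use $N=k$ agents. A solution costs $Nh$ exactly when nobody waits. Paths without waiting are conflict-free exactly when they are vertex-disjoint. The construction has polynomial size, which proves (a).

(b) Take an instance of Chained Multicolored Clique. We may assume that all cells are nonempty and that $r\ge2$. Call two non-adjacent vertices a *bad pair* if they lie in different cells whose levels differ by at most one. Use $N=2k$ agents, and let agent $(\ell\bmod2,\,j)$ *own* the vertices of $W_{\ell,j}$.

We build a layered graph consisting of a layer of starts, phases $1,\dots,r-1$, and a layer of destinations. In phase $\ell$, the vertices of levels $\ell$ and $\ell+1$ are *live*. Each agent owns exactly one live cell. A *plain* layer contains one copy of every live vertex. Each phase begins with a plain layer. For every bad pair of live vertices, it continues with a layer in which the two copies of that pair are identified, followed by another plain layer.

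The edges are as follows.

- Within a phase, join the consecutive copies of each live vertex.
- From phase $\ell$ to phase $\ell+1$, join the copies of each vertex of level $\ell+1$. For each $j$, also join every copy from $W_{\ell,j}$ to every copy from $W_{\ell+2,j}$.
- Join each agent's start to the copies it owns in the first layer of the first phase. Join the copies it owns in the last layer of the last phase to its destination.

Each edge belongs to the agent whose vertices gave rise to it. This agent is unique, because a layer with an identification lies between two plain layers. An edge costs $1$ for its owner and $2$ for every other agent. Self-loops cost $1$. There are no opposite edges between distinct vertices, so (1) holds.

Let $h$ be the index of the last layer, counting from $0$. A joint path costs $Nh$ exactly when nobody waits and every agent uses only its own edges. The two vertices of a bad pair have different owners, so an agent cannot change its choice at an identified copy. Such joint paths therefore correspond to choices of one vertex per cell. They contain a conflict exactly when both vertices of a bad pair are chosen.

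Thus $\mathcal C^*=\{Nh\}$ if and only if the given instance is positive. The construction takes polynomial time, so an algorithm as in (b) would contradict the conjecture. ∎

**Remark.** The Pareto-optimality proof of MO-CBS in [1] remains valid when each agent has its own costs. Under the conjecture, Theorem 4(b) shows that an argument of that generality cannot give the bounds of Theorem 3. Our high-level argument uses shared costs in statement $(*)$ of Lemma 1.

## VIII. Conclusion and Future Work

For positive edge costs shared by all agents, every point of the Pareto-optimal front is attained by at most $4\cdot N!$ segments, whatever the map and the number of objectives. With integer costs and cheap waiting, this yields an exact deterministic planner whose memory is polynomial in the input length and whose runtime is pseudo-polynomial for fixed $N$ and $M$.

Several questions remain. We do not know whether Theorem 3 holds without condition (1), which is used only in Lemma 6. For fixed $M$, there is a gap between the exponent $O(N^2\log N)$ and the linear lower bound of Theorem 4(a). Finally, we have not implemented MO-SBS, and it would be useful to learn whether anonymous segments can reduce the search effort of MO-CBS in practice.
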